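\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\inv}{\mathcal{I}}
\newcommand{\prog}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eq}{\approx}
\newcommand{\joins}{\downarrow}
\newcommand{\cmd}{\mathit{cmd}}
\newcommand{\start}{\mathit{start}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\excl}{\mathrm{ex}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}

\begin{document}

\title{Completion Modulo Equivalence with Invariants Is Undecidable for
Propositional Constraint Handling Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completion Modulo Equivalence with Invariants in CHR}
\institute{}
\maketitle
\pagestyle{headings}

\begin{abstract}
Completion repairs a non-confluent program by adding rules or by declaring
states equivalent. Gall and Fr\"uhwirth gave a criterion for confluence of
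Constraint Handling Rules (CHR) modulo an equivalence w.r.t.\ an invariant, and
asked how programs can be completed to become confluent modulo equivalence. For
terminating propositional programs without an invariant this is always
possible, and one can decide in exponential space whether two given results can
be kept apart.

In this paper, it is shown that invariants change the picture, even for
propositional programs whose computations have at most one step. For one fixed
invariant that only forbids certain pairs of constraints, it is undecidable
whether some propositional completion keeps two given results apart, and also
whether some such completion is conservative. Completions may use auxiliary
constraints, and the equivalence may range over all congruences or only over
the compatible ones. If no rules may be added and only a congruence is sought,
keeping two results apart is decidable and Ackermann-complete for invariants
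that count constraints up to a threshold. If the invariant is a single bound on
the number of constraints of some kind, a conservative completion can always be
computed, but the question is Tower-hard already for the bound one.
\end{abstract}

\section{Introduction}

A program is \emph{confluent} if its result does not depend on the order of
rule applications. For terminating programs of \emph{Constraint Handling Rules
(CHR)} \cite{fru09}, this can be tested on finitely many critical pairs. When
the test fails, \emph{completion} tries to add rules that join the offending
pairs \cite{af98}.

Many useful programs are confluent only in a weaker sense. The analysis may be
limited to states that satisfy an \emph{invariant} \cite{dss07,raiser10}, and
results may be compared \emph{modulo an equivalence} \cite{ck17,ck18}. Gall and
Fr\"uhwirth \cite{gf18} combine both ideas in one criterion. It assumes that
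the equivalence maintains the invariant and is \emph{compatible}, i.e.\ a
congruence with a splitting property. The program and the equivalence are
supplied by the user. Their paper closes by asking how a program can be
completed so that it becomes confluent modulo equivalence.

We determine limits for extending their framework from testing to completion.
We work with \emph{propositional} CHR, which has finitely many constraints and
neither variables nor built-ins. Without an invariant, completion in this
fragment is a classical matter of commutative semigroups \cite{bl81,mm82}, so
any additional difficulty is due to the invariant.

A completion may add rules and choose a congruence. It is only useful if it
does not identify too much. We consider a weak requirement, namely that it
\emph{separates} two given final states, and a strong one, namely that it is
\emph{conservative}: on the constraints of the original program, it makes only
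those identifications that are forced by monotonicity.

The contributions, all for propositional programs that terminate under their
invariant, are
\begin{itemize}
\item a fixed invariant, given by forbidden pairs of constraints, for which the
existence of a separating completion and the existence of a conservative
completion are both undecidable. Completions may use four auxiliary
constraints. The result holds for every class of congruences that contains the
identity, in particular for the compatible ones (Theorem~\ref{thm:undec}),
\item an algorithm that infers the least congruence modulo which a program is
confluent, for invariants that count constraints up to a threshold, and a
matching lower bound: separation by a congruence alone is Ackermann-complete
(Theorem~\ref{thm:ack}), and
\item a completion procedure that always succeeds if the invariant is a single
bound on the number of certain constraints. Separation is then decidable, but
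Tower-hard even for an invariant of the form ``at most one constraint of this
kind'', which is the form used in the running example of \cite{gf18}
(Theorem~\ref{thm:cap}).
\end{itemize}
In these three settings, the size of a smallest separating completion has no
computable, no primitive recursive, and no elementary bound, respectively. All
lower bounds hold for programs whose computations have at most one step.

Completion for CHR has been studied without invariants \cite{af98}. The work on
invariants cited above treats the verification of a given program, and its
known obstacle is that a state may have infinitely many minimal extensions that
satisfy the invariant. This obstacle is absent from our hard instances: the
only minimal extension that ever occurs is the empty state.

Section~\ref{sec:prelim} collects definitions and the results we use.
Section~\ref{sec:completion} defines completions and develops tools to build
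and to check them. The three theorems are proven in Section~\ref{sec:cost} and
compared with earlier work in Section~\ref{sec:discussion}.

\section{Preliminaries}
\label{sec:prelim}

We first specialize the notions of \cite{gf18} to propositional programs and
then state some known results on counter systems.

\subsection{Propositional Constraint Handling Rules}

Let $A$ be a finite set of variable-free CHR constraints, called \emph{atoms}.
A \emph{state} is a multi-set $x \in \N^A$. The merge operator of CHR is here
multi-set union, written $x+y$. Multi-set inclusion is written $x \le y$.

\begin{definition}[program]
A \emph{program} $\prog$ is a finite set of rules $h \Leftrightarrow b$, where
$h,b$ are states and $h$ is not empty. Its \emph{steps} are $h+z \mapsto b+z$
for all states $z$. A state without a step is \emph{final}. A final state $x'$
with $x \mapsto^* x'$ is a \emph{normal form} of $x$.
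\end{definition}

\begin{definition}[invariant]
An \emph{invariant} of $\prog$ is a set $\inv$ of states that is closed under
steps. It is called
\begin{itemize}
\item a \emph{counting invariant} if it is given by a Boolean combination of
conditions $x(a) \ge j$ with $a \in A$ and $j \in \N$,
\item an \emph{exclusion invariant} if it consists of the states that contain
none of a list of \emph{forbidden pairs} $a+a'$, where $a=a'$ is allowed,
\item a \emph{capacity invariant} if it is
$\{x \mid \sum_{a \in K} x(a) \le j\}$ for some $K \subseteq A$ and $j \in \N$.
\end{itemize}
$\prog$ is \emph{$\inv$-terminating} if no infinite computation starts in
$\inv$. It is a \emph{one-step program} if every computation that starts in
$\inv$ has at most one step.
\end{definition}
Exclusion and capacity invariants are special counting invariants. They are
closed under taking sub-multi-sets.

\begin{example}[two tallies]
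\label{ex:tally}
The following program chooses one of two modes, $a$ or $b$, and then counts
requests with $c$ or with $d$:
\[
\start \Leftrightarrow a, \qquad \start \Leftrightarrow b, \qquad
\nxt + a \Leftrightarrow a + c, \qquad \nxt + b \Leftrightarrow b + d .
\]
Let $\inv_1$ allow at most one atom from $\{\start,\nxt\}$. Under this capacity
invariant we have a one-step program. It is not confluent, because $\start$ has
two normal forms.
\end{example}

\subsection{Confluence Modulo Equivalence w.r.t.\ an Invariant}

\begin{definition}[$\inv$-confluence modulo $\eq$ \cite{huet80,gf18}]
Let $\eq$ be an equivalence relation on states. We write $x \joins^\eq y$ and
call $x,y$ \emph{joinable} if $x \mapsto^* x'$ and $y \mapsto^* y'$ for some
$x' \eq y'$. A program is \emph{$\inv$-confluent modulo $\eq$} if
$x' \joins^\eq y'$ whenever $x,y \in \inv$, $x \eq y$, $x \mapsto^* x'$ and
$y \mapsto^* y'$.
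\end{definition}

\begin{definition}[congruence, compatibility \cite{gf18}]
An equivalence relation $\eq$ is a \emph{congruence} if $x \eq y$ implies
$x+z \eq y+z$. It \emph{maintains} $\inv$ if $\inv$ is a union of its classes.
A congruence is \emph{compatible} if $x_1+x_2 \eq y$ implies $y=y_1+y_2$ for
some $y_1 \eq x_1$ and $y_2 \eq x_2$.
\end{definition}
The identity is compatible and maintains every invariant. Every congruence on
$\N^A$ is generated by finitely many equations \cite{redei65}, and we represent
congruences in this way.

\subsection{Counter Systems and Presburger Arithmetic}

A \emph{counter machine} has finite sets $Q$ of control states and $C$ of
counters. We write its configurations as multi-sets $\gamma = q+u$ with
$q \in Q$ and $u \in \N^C$. Each of its finitely many transitions $t$ has a pair
$(\pre(t),\post(t))$. This pair is $(q,q'+c)$ for an increment, $(q+c,q')$ for
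a decrement, and $(q,q')$ for a \emph{test} of a counter $c$. We write
$\pre(t)+u \to_t \post(t)+u$ for $u \in \N^C$, provided that $u(c)=0$ if $t$
tests $c$. Then $t$ is \emph{enabled} in $\pre(t)+u$. In a \emph{gainy} run,
counters may in addition increase at any time.

A \emph{pushdown vector addition system (PVAS)} has configurations $(x,w)$,
where $x$ is a vector of natural numbers and $w$ is a stack. A transition
$(u,v,o)$ replaces $u+z$ by $v+z$ and performs the stack operation $o$, which
is a push of a symbol, a pop of a symbol, or nothing. The PVAS is
\emph{bidirected} if it contains the inverse of each of its transitions. Its
\emph{reachability relation} consists of the pairs $(x,y)$ such that
$(y,\varepsilon)$ can be reached from $(x,\varepsilon)$.

We use the complexity classes Tower and Ackermann of \cite{schmitz16}, with
elementary and primitive recursive reductions, respectively. Tower-hard
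problems are not elementary, and Ackermann-hard problems are not primitive
recursive. The following results are known.
\begin{description}
\item[(F1)] Satisfiability of Presburger formulas can be decided, and a
solution can be found, in elementary time \cite{oppen78}.
\item[(F2)] The congruence generated by finitely many equations is defined by a
Presburger formula that can be computed in primitive recursive time
\cite[Thm.~4.4]{gmpsz22}. It is also defined by a formula of elementary size,
since this holds for the mutual reachability relation of every Petri net
\cite{leroux22}. Both bounds are uniform in the number of atoms.
\item[(F3)] It is Ackermann-hard to decide whether a counter machine has a
gainy run between two given configurations. This is the reachability problem of
lossy counter machines \cite{schnoebelen10} with all transitions reversed.
\item[(F4)] Let $g$ be an increasing primitive recursive function. Let
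$x_0,\dots,x_\ell \in \N^d$ be such that the entries of $x_i$ are at most
$g^i(n)$ and $x_i \not\le x_j$ for $i<j$. Then $\ell$ and $g^\ell(n)$ are at
most $\mathrm{Ack}(p(n+d))$, where $\mathrm{Ack}$ is the Ackermann function and
$p$ is primitive recursive and depends only on $g$ \cite{ffss11,schmitz16}.
\item[(F5)] A Presburger formula for the reachability relation of a bidirected
PVAS can be computed. Membership in this relation, with the PVAS as part of the
input, is Tower-hard. Moreover, from a Presburger-definable set of equations
one can compute a finite set that generates the same congruence
\cite[Thm.~1.3, Sects.~2, 4.1 and~4.2]{gmpsz22}.
\end{description}

\section{Completion w.r.t.\ an Invariant}
\label{sec:completion}

In this section, $\inv$ is an invariant of an $\inv$-terminating program
$\prog$ over $A$.

\begin{definition}[completion]
A \emph{completion} of $\prog$ w.r.t.\ $\inv$ is a pair $(\prog',\eq)$ of a
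program $\prog' \supseteq \prog$ over $A$ and a congruence $\eq$ that maintains
$\inv$, such that $\inv$ is an invariant of $\prog'$, and $\prog'$ is
$\inv$-terminating and $\inv$-confluent modulo $\eq$. It is \emph{equational}
if $\prog'=\prog$. Its \emph{size} is the size of $\prog'$ plus the least size
of a set of equations that generates $\eq$.
\end{definition}
The set $A$ may contain atoms that do not occur in $\prog$. They are available
to a completion as auxiliary constraints.

\subsection{Forced Identifications}

If two states are joinable, they stay joinable in every context. Confluence,
however, only lets us chain such facts inside the invariant. This leads to the
following notion.

\begin{definition}[$\inv$-congruence, forced relation]
An \emph{$\inv$-congruence} is an equivalence relation $\theta$ on $\inv$ such
that $x \mathrel\theta y$ and $x+z,\,y+z \in \inv$ imply
$x+z \mathrel\theta y+z$. The \emph{forced relation} $\sim$ is the least
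$\inv$-congruence that contains all steps of $\prog$ from states in $\inv$.
\end{definition}

\begin{lemma}[joinability]
\label{lem:join}
Let $\prog' \supseteq \prog$ have the invariant $\inv$ and be
$\inv$-terminating and $\inv$-confluent modulo a congruence $\eq$. On $\inv$,
its joinability relation $\joins^\eq$ is an $\inv$-congruence that contains
$\eq$, the steps of $\prog'$, and hence $\sim$.
\end{lemma}
\begin{proof}
By confluence, the normal forms of a state $x \in \inv$ lie in a single class
$\mathrm{nf}(x)$ of $\eq$, and $\mathrm{nf}(x)=\mathrm{nf}(y)$ holds for
$x,y \in \inv$ with $x \eq y$ or $x \mapsto y$. Thus $x \joins^\eq y$ if and
only if $\mathrm{nf}(x)=\mathrm{nf}(y)$, which is an equivalence relation.
Adding $z$ preserves both steps and $\eq$, so it preserves joinability, as in
\cite[Lemma~4]{gf18}. \qed
\end{proof}

\begin{definition}[separating and conservative completions]
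A completion \emph{separates} two states if they are not joinable in it. It is
\emph{conservative} if $x \joins^\eq y$ implies $x \sim y$ for all
$x,y \in \inv$ that consist of atoms occurring in $\prog$. The \emph{separation
problem} asks, given $\prog$, $\inv$ and final states
$\sigma_1,\sigma_2 \in \inv$, whether some completion separates $\sigma_1$ and
$\sigma_2$.
\end{definition}
As in confluence tests, invariance and termination are promised for the input.
In our hard instances they are evident from the form of the rules. By
Lemma~\ref{lem:join}, no completion separates states with
$\sigma_1 \sim \sigma_2$.

If $\inv$ contains all states, then $\sim$ is the congruence generated by the
rules, and $(\prog,\sim)$ is a conservative completion of linear size.
Separation is then the complement of a word problem for commutative semigroups,
which is decidable in exponential space \cite{mm82}.

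\begin{example}[two tallies (cont.)]
Under $\inv_1$ we have $a \sim b$, hence $\nxt+a \sim \nxt+b$, hence
$a+c \sim b+d$. This identification is forced although the common ancestor
$\start+\nxt$ violates the invariant. The argument can be repeated, so forced
identifications can be much deeper than the computations of the program. Adding
$c$ to $a \sim b$ also gives $a+c \sim b+c$, and therefore $b+c \sim b+d$.
\end{example}

\subsection{Building and Checking Completions}

The next lemma turns an $\inv$-congruence into rules. It is the usual
construction of a Gr\"obner basis, with an extra condition that makes the new
rules preserve the invariant. Recall that a lexicographic order on $\N^A$ is a
well-order that is preserved by adding a state.

\begin{lemma}[realization]
\label{lem:realize}
Let $\theta \supseteq {\sim}$ be an $\inv$-congruence. Fix a lexicographic
order in which all steps of $\prog$ from $\inv$ decrease, and let $\hat x$ be
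the least member of the $\theta$-class of $x$. Suppose that for all
$x \in \inv$ and all $z$,
\begin{equation}
\label{eq:top}
x+z \in \inv \quad\text{implies}\quad \hat x+z \in \inv .
\end{equation}
Then there is a completion $(\prog',=)$ whose joinability relation on $\inv$ is
$\theta$.
\end{lemma}
\begin{proof}
Add the rule $x \Leftrightarrow \hat x$ for each $\le$-minimal element $x$ of
$\{x \in \inv \mid x \ne \hat x\}$. By Dickson's lemma these are finitely many.
The new rules preserve $\inv$ by (\ref{eq:top}). Every step from $\inv$
decreases and stays in its $\theta$-class, and every $x \in \inv$ with
$x \ne \hat x$ has a step. So $\prog'$ is $\inv$-terminating, and $\hat x$ is
the only normal form of $x$. \qed
\end{proof}

To check a completion, we do not need the exact relation $\mapsto^*$. Any
relation between reachability and convertibility inside $\inv$ will do.

\begin{lemma}[approximation]
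\label{lem:approx}
If $\inv$ is a counting invariant, there is a relation $R$ on $\inv$ such that
\begin{enumerate}
\item $x \in \inv$ and $x \mapsto^* y$ imply $x \mathrel R y$, and
\item if $x \mathrel R y$, then $x$ and $y$ are connected by forward and
backward steps inside $\inv$.
\end{enumerate}
$R$ is defined by a Presburger formula that can be computed from $\prog$ and
$\inv$ in primitive recursive time, and also by one of elementary size.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:approx}. \qed
\end{proof}

Given a congruence $\eq$, a \emph{violation} is a pair of final states
$x' \not\eq y'$ such that $x \mathrel R x'$ and $y \mathrel R y'$ for some
$x \eq y$. Violations are definable in Presburger arithmetic by (F2).

\begin{lemma}[confluence test]
\label{lem:test}
Let $\inv$ be a counting invariant and $\eq$ a congruence. Each violation
belongs to every congruence ${\eq'} \supseteq {\eq}$ modulo which $\prog$ is
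$\inv$-confluent. Moreover, $\prog$ is $\inv$-confluent modulo $\eq$ if and
only if there is no violation. In that case, $x,y \in \inv$ are joinable if and
only if $x \mathrel R x'$ and $y \mathrel R y'$ for some $x' \eq y'$.
\end{lemma}
\begin{proof}
If $\prog$ is $\inv$-confluent modulo $\eq'$, then by Lemmas~\ref{lem:join}
and~\ref{lem:approx} the relation $\joins^{\eq'}$ is an equivalence on $\inv$
that contains $R$ and $\eq$. So the two states of a violation are joinable
modulo $\eq'$. As they are final, they are related by $\eq'$. Taking $\eq$ for
$\eq'$ shows that confluence excludes violations. Conversely, if there is no
violation, then equivalent states of $\inv$ have only equivalent normal forms,
which gives confluence. The last claim holds because $R$ contains $\mapsto^*$
and is contained in the equivalence $\joins^\eq$. \qed
\end{proof}

A small completion therefore yields a small certificate for
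$\sigma_1 \not\sim \sigma_2$. This will turn our hardness results into lower
bounds on size.

\begin{lemma}[certificates]
\label{lem:cert}
There is an algorithm that takes an instance of the separation problem with a
counting invariant and a number $m$, and runs in time elementary in $m$ and the
size of the instance. It accepts if there is a separating completion of size at
most $m$, and it rejects if $\sigma_1 \sim \sigma_2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:test} applied to $\prog'$, the joinability relation of such a
completion has a Presburger formula of elementary size. Try all formulas up to
that size. Accept if one of them defines an $\inv$-congruence that contains the
steps of $\prog$ from $\inv$ and omits $(\sigma_1,\sigma_2)$. This condition is
a Presburger sentence, so (F1) applies. It implies
$\sigma_1 \not\sim \sigma_2$, and by Lemma~\ref{lem:join} it is met by the
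joinability relation of a separating completion. \qed
\end{proof}

\section{The Cost of Completion}
\label{sec:cost}

All our hard programs follow Example~\ref{ex:tally}. Some atoms are
\emph{commands}, the invariant allows at most one command, and every rule
consumes a command and produces none. Hence they are one-step programs, and
states without commands are final. Their steps decrease in every lexicographic
order in which the commands are most significant.

\subsection{Completion under an Exclusion Invariant}

The forced relation can follow the run of a counter machine, one command at a
time. The difficulty is that contexts may add to the counters. We prevent this
by keeping the configuration in two copies that exclude each other.

\begin{example}[two tallies (cont.)]
Strengthen $\inv_1$ so that $\start$ only occurs alone and no state mixes
$\{a,c\}$ with $\{b,d\}$. We still obtain $a+kc \sim b+kd$ for all $k$. Now
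neither $c$ nor $d$ can be added to both sides.
\end{example}

The harder direction is to construct a completion when the machine halts. The
two copies of a configuration then need a common successor that is legal in the
contexts of both. Auxiliary atoms will provide it.

\subsubsection{The Construction}
Let $M$ be a counter machine with start configuration $\gamma_0$, and let $Z$
be its set of reachable configurations. The atoms are
\begin{itemize}
\item the commands $\start$ and $\cmd(t)$ for each transition $t$,
\item for each \emph{side} $s \in \{\sL,\sR\}$ the \emph{$s$-atoms}: control
atoms $q^s$ for $q \in Q$, counter atoms $c^s$ for $c \in C$, and a
\emph{marker} $m^s$,
\item two \emph{code atoms} $e$ and $f$.
\end{itemize}
Markers and code atoms are called \emph{auxiliary}. For a multi-set $u$ over
$Q \cup C$, let $u^s$ be its copy on side $s$. The program $\prog$ has the rules
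\[
\start \Leftrightarrow \gamma_0^s
\qquad\text{and}\qquad
\cmd(t)+\pre(t)^s \Leftrightarrow \post(t)^s
\]
for both sides $s$ and all transitions $t$. The invariant $\inv$ forbids
\begin{description}
\item[(X1)] two commands, and $\start$ together with any atom,
\item[(X2)] an $\sL$-atom together with an $\sR$-atom,
\item[(X3)] a control atom together with a second control atom or a code atom,
\item[(X4)] $\cmd(t)$ together with $c^\sL$ or $c^\sR$, if $t$ tests $c$.
\end{description}
The steps from $\inv$ are exactly
\begin{equation}
\label{eq:steps}
\start \mapsto \gamma_0^s
\qquad\text{and}\qquad
\cmd(t)+\gamma^s+j\,m^s \mapsto \delta^s+j\,m^s
\quad (\gamma \to_t \delta,\ j \ge 0).
\end{equation}
So $\inv$ is an invariant of $\prog$. It does not depend on $\gamma_0$.

\subsubsection{A Valuation of States}
If $Z$ is finite, let $B$ bound its counter values, and let $Y \supseteq Z$ be
the set of all configurations with counter values at most $B$. If $Z$ is
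infinite, let $Y=\emptyset$. Put $N=|Y|$. Assign to the configurations
$\delta \in Y$ pairwise different \emph{codes} $w_\delta$, each consisting of
exactly $N$ code atoms. An \emph{$s$-form} of a configuration $\gamma$ is a
state
\[
\gamma^s+j\,m^s
\qquad\text{or}\qquad
w_\delta+u^s+j\,m^s
\qquad (j \ge 0,\ \delta \in Y,\ u \in \N^C,\ \delta+u=\gamma),
\]
where for $\gamma \notin Z$ we require that it contains an $s$-atom. A form
determines its configuration. It also determines its side, unless it is
$w_\gamma$ with $\gamma \in Z$.

Let $v(\gamma,s)=\gamma$ if $\gamma \in Z$, and $v(\gamma,s)=(\gamma,s)$
otherwise. We give each state of $\inv$ a \emph{value}:
\begin{enumerate}
\item An $s$-form of $\gamma$ has the value $v(\gamma,s)$. The state $\start$
has the value $\gamma_0$.
\item Let $x$ be an $s$-form of $\gamma$. Then $\cmd(t)+x \in \inv$ has the
value $v(\delta,s)$ if $\gamma \to_t \delta$, and the \emph{blocked} value
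$[t,v(\gamma,s)]$ if $t$ is not enabled in $\gamma$.
\item A state with more than $N$ code atoms has the value $\infty$.
\item Every other state has a value of its own.
\end{enumerate}
Since $Z$ is closed under transitions, an ambiguous side does not affect the
value. Let $\theta$ relate the states of equal value.

\begin{lemma}[simulation]
\label{lem:sim}
$\theta$ is an $\inv$-congruence that contains $\sim$ and agrees with $\sim$ on
states without auxiliary atoms. In particular, $\gamma^\sL \sim \gamma^\sR$ if
and only if $\gamma \in Z$.
\end{lemma}
\begin{proof}
As $\inv$ is closed under sub-multi-sets, contexts can be added one atom at a
time. So let $x \ne y$ have the same value, and let $x+a,\,y+a \in \inv$ for an
atom $a$. The value $\infty$ is preserved. For any other value, (X1) shows that
none of $x,y,a$ is $\start$, so each of $x,y$ is a form with or without a
command. Every form contains a control atom or a code atom, so by (X3) $a$ is
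not a control atom. Three cases remain.

If $a$ is a code atom, then by (X3) both $x$ and $y$ contain a code. Both new
values are $\infty$.

If $a=\cmd(t)$, then $x$ and $y$ are forms. By clause~2, the new value depends
only on $t$ and the old value.

Finally, let $a$ be $c^s$ or $m^s$. Put $\bar a=c$ in the first case and
$\bar a=0$ in the second. Let $x'$ be a form of $\gamma$ with $x'+a \in \inv$.
By (X2), $x'$ is an $s$-form, and $x'+a$ is an $s$-form of $\gamma+\bar a$. So
adding $a$ changes its value from $v(\gamma,s)$ to $v(\gamma+\bar a,s)$. If
moreover $\cmd(t)+x'+a \in \inv$ and $\gamma \to_t \delta$, then
$\gamma+\bar a \to_t \delta+\bar a$ by (X4). So adding $a$ changes the value of
$\cmd(t)+x'$ from $v(\delta,s)$ to $v(\delta+\bar a,s)$. This settles all
values that are not blocked. If the common value is blocked, then
$x=\cmd(t)+x'$ and $y=\cmd(t)+y'$ for forms $x',y'$ of equal value. Add first
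$a$ and then $\cmd(t)$ to these forms, and use the cases already treated.

Thus $\theta$ is an $\inv$-congruence. The steps (\ref{eq:steps}) preserve
values, so ${\sim} \subseteq \theta$.

For the converse, we show $\gamma^\sL \sim \gamma^\sR$ for $\gamma \in Z$ by
induction along a run. It holds for $\gamma_0$ by the rules for $\start$. If it
holds for $\gamma$ and $\gamma \to_t \delta$, then $\cmd(t)+\gamma^s \in \inv$
for both sides, and
\[
\delta^\sL \sim \cmd(t)+\gamma^\sL \sim \cmd(t)+\gamma^\sR \sim \delta^\sR .
\]
Now consider states without auxiliary atoms. Such a state of value
$(\gamma,s)$ equals $\gamma^s$ or steps to it. Such a state of value
$\gamma \in Z$ equals $\gamma^\sL$ or $\gamma^\sR$, or steps to one of them.
Two different such states with the same blocked value are
$\cmd(t)+\gamma^\sL$ and $\cmd(t)+\gamma^\sR$ with $\gamma \in Z$. In each
case, states of equal value are related by $\sim$. \qed
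\end{proof}

\begin{lemma}[completion for finite runs]
\label{lem:finite}
If $Z$ is finite, then $\prog$ has a conservative completion $(\prog',=)$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:realize} to $\theta$. The result is conservative by
Lemma~\ref{lem:sim}. Order the atoms by decreasing significance as commands,
control atoms, counter atoms, markers, code atoms. Let $\excl(x)$ be the set of
atoms that form a forbidden pair with some atom of $x$. For $x \in \inv$ we
have $x+z \in \inv$ if and only if $z \in \inv$ and $z$ avoids $\excl(x)$. So
(\ref{eq:top}) follows once we show $\excl(\hat x) \subseteq \excl(x)$.

This is trivial for classes with one member, and for $x=\start$, which excludes
every atom. Any other $x$ contains a control atom or a code atom. Hence
$\excl(x)$ contains the set $X$ that consists of $\start$ and all control
atoms. We distinguish cases by the value of $x$.
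\begin{description}
\item[Value $\infty$ or $\gamma \in Z$.] The class has a member that consists
of code atoms only. So $\hat x$ is such a state, and $\excl(\hat x)=X$.

\item[Value $(\gamma,s)$.] Let $\delta$ be $\gamma$ with all counters cut off
at $B$, and let $u=\gamma-\delta$. The class contains $w_\delta+u^s+m^s$, and
every $s$-form of $\gamma$ contains $u^s$. Hence $\hat x=w_\delta+u^s+j\,m^s$
for some $j$. Besides $X$, this state excludes only the atoms of the other side
and the commands that test a counter occurring in $u$.

The state $x$ excludes these commands, since it contains a command or $u^s$. It
also contains an $s$-form of $\gamma$ or of a predecessor of $\gamma$. As
$\gamma \notin Z$, no predecessor of $\gamma$ is in $Z$. So $x$ contains an
$s$-atom and excludes the other side.

\item[Blocked value.] Here $x=\cmd(t)+y$ for a form $y$. By the previous
cases, $\hat y$ is a form with $\excl(\hat y) \subseteq \excl(y)$. So
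$\cmd(t)+\hat y$ lies in $\inv$ and is the least state with the value of $x$.
It excludes no more than $x$ does. \qed
\end{description}
\end{proof}

\begin{theorem}[undecidability of completion]
\label{thm:undec}
There are a finite set $A$ of atoms, an exclusion invariant $\inv$ and states
$\sigma_1,\sigma_2$ such that the following are undecidable for one-step
programs over $A$ with invariant $\inv$:
\begin{enumerate}
\item whether there is a conservative completion,
\item whether there is a completion that separates $\sigma_1$ and $\sigma_2$.
\end{enumerate}
This remains true if $\eq$ is restricted to any class of congruences that
contains the identity. In both cases, no computable function of the program
size bounds the size of a smallest such completion when one exists.
\end{theorem}
\begin{proof}
Take a deterministic counter machine that, from a start configuration
computable from $k$, simulates the $k$-th Turing machine on the empty input
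\cite{minsky67}. Give it a new counter with initial value $1$ and double this
counter after each of the original transitions, using new control states and a
scratch counter. When the Turing machine accepts or rejects, the machine
empties all counters and stops in the control state $\mathit{acc}$ or
$\mathit{rej}$, respectively. Call the resulting machine $M$. Let $\prog_k$ and
$Z_k$ be the program and the reachable set for input $k$. The atoms and the
invariant do not depend on $k$. Put $\sigma_1=\mathit{acc}^\sL$ and
$\sigma_2=\mathit{acc}^\sR$.

1. If the Turing machine halts, then $Z_k$ is finite, and
Lemma~\ref{lem:finite} gives a conservative completion modulo the identity.
Suppose that it does not halt. Then the values of the new counter at the
original control states form an infinite set of powers of two, so $Z_k$ is not
Presburger-definable. In a conservative completion, $Z_k$ would be the set of
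configurations $\gamma$ such that $\gamma^\sL,\gamma^\sR$ consist of atoms of
$\prog_k$ and $\gamma^\sL \joins^\eq \gamma^\sR$, by Lemmas~\ref{lem:join}
and~\ref{lem:sim}. This set is Presburger-definable by Lemma~\ref{lem:test}. So
there is no conservative completion.

2. If the Turing machine accepts, then $\sigma_1 \sim \sigma_2$, and no
completion separates the two states. If it rejects, then
$\sigma_1 \not\sim \sigma_2$, and the completion of Lemma~\ref{lem:finite}
separates them. No decidable set contains all rejecting machines and no
accepting machine, so the problem is undecidable.

For a rejecting machine, every conservative completion is separating. A
computable size bound in either case could thus be passed to the algorithm of
Lemma~\ref{lem:cert}, which would again tell rejecting from accepting machines.
\qed
\end{proof}

\subsection{Completion by a Congruence Alone}

If the program must stay as it is, only the congruence remains to be chosen.
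Then there is a best choice, and it can be found by adding violations until
none is left.

\begin{theorem}[equational completion]
\label{thm:ack}
Given a counting invariant $\inv$ of an $\inv$-terminating program $\prog$, one
can compute the least congruence modulo which $\prog$ is $\inv$-confluent.
Deciding whether an equational completion separates two given final states is
Ackermann-complete. Hardness holds for one-step programs with exclusion
invariants. For these, no primitive recursive function bounds the size of a
smallest separating equational completion when one exists.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Order states by their number of atoms and then
lexicographically. Start with $E_0=\emptyset$, and let $\eq_i$ be the
congruence generated by $E_i$. If $\eq_i$ has a violation, compute one and
replace its two states by the least members of their $\eq_i$-classes. Call the
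greater of the results $x_i$ and the other $y_i$, and put
$E_{i+1}=E_i \cup \{(x_i,y_i)\}$.

For $i<j$ we have $x_i \not\le x_j$. Otherwise $x_j-x_i+y_i$ would be a smaller
member of the $\eq_j$-class of $x_j$. By (F1), (F2) and
Lemma~\ref{lem:approx}, the time of a round, and thus the size of its output,
is bounded by a fixed primitive recursive function of the size of the instance
and of $E_i$. By (F4), the procedure stops within Ackermannian time.

Let $\eq_*$ be its result. By Lemma~\ref{lem:test}, $\prog$ is
$\inv$-confluent modulo $\eq_*$, and by induction on $i$ every congruence with
this property contains $\eq_*$. Maintaining $\inv$ and separating two final
states both pass to smaller congruences. So a separating equational completion
exists if and only if $\eq_*$ maintains $\inv$ and
$\sigma_1 \not\eq_* \sigma_2$. These conditions are decided by (F1) and (F2).

\emph{Lower bound.} Take a counter machine and configurations
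$\gamma_0,\gamma_1$. Let $U$ be the set of configurations that gainy runs reach
from $\gamma_0$. The atoms are the control states, the counters, two
\emph{flags} $\sL,\sR$, and the commands $\start$ and $\cmd(t)$. The rules are
\[
\start \Leftrightarrow \gamma_0+\sL, \qquad
\start \Leftrightarrow \gamma_0+\sR, \qquad
\cmd(t)+\pre(t) \Leftrightarrow \post(t).
\]
The invariant forbids two commands, and $\cmd(t)+c$ if $t$ tests $c$. Put
$\sigma_1=\gamma_1+\sL$ and $\sigma_2=\gamma_1+\sR$.

We have $\gamma+\sL \sim \gamma+\sR$ for all $\gamma \in U$, by induction along
a gainy run. For a gain, add the counter atom to both states. For a transition
$t$, add $\cmd(t)$ to both states and apply its rule. So $\gamma_1 \in U$
implies $\sigma_1 \sim \sigma_2$.

Now let $\gamma_1 \notin U$. Let $W$ be the set of states that contain a member
of $U$ or at least two control atoms. It is closed under adding atoms, and
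membership does not depend on flags. Put $x \eq y$ if $x=y$, or if $x,y \in W$
become equal when $\sL$ and $\sR$ are identified. This is a congruence that
maintains $\inv$. Since $U$ is closed under gains, $\sigma_1 \notin W$, and so
$\sigma_1 \not\eq \sigma_2$.

It remains to show confluence. Let $x \eq y$ be states of $\inv$. The same
rules apply to both. If none applies, we are done. If they contain $\start$,
all their successors contain $\gamma_0$ and agree up to the choice of flags, so
they are equivalent. Otherwise each has a unique successor, by the rule for
some $t$, and the successors agree up to the choice of flags. If $x=y$, they
are equal. If $x \ne y$, then $x \in W$, and we claim that the successors are
in $W$. Indeed, the step preserves the number of control atoms. If this number
is one, the configuration in $x$ belongs to $U$, the invariant ensures that $t$
is enabled in it, and the next configuration belongs to $U$ as well. Thus
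$(\prog,\eq)$ is a separating completion.

Hardness follows from (F3). A primitive recursive size bound would, by
Lemma~\ref{lem:cert}, decide $\gamma_1 \in U$ in primitive recursive time.
\qed
\end{proof}

\subsection{Completion under a Capacity Invariant}

Under a capacity invariant, a restricted atom may be set aside while the rest
of the state is identified with another state, and then be put back. These
operations nest, so they behave like the operations of a stack.

\begin{theorem}[capacity invariants]
\label{thm:cap}
Given a capacity invariant $\inv$ of an $\inv$-terminating program, one can
compute a completion whose joinability relation on $\inv$ is $\sim$. The
separation problem for capacity invariants is equivalent, under elementary
reductions, to non-reachability in bidirected PVAS. In particular, it is
decidable.

It is Tower-hard for one-step programs and the invariant ``at most one
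command'', even if $\eq$ is restricted to any class of congruences that
contains the identity. For these instances, no elementary function bounds the
size of a smallest separating completion when one exists.
\end{theorem}
\begin{proof}
Let $\inv$ bound the number of atoms from $K$, and call this number the
\emph{weight} of a state.

\emph{Computing $\sim$.} Encode a state of $\inv$ by replacing its part
$p \in \N^K$ by one new atom $[p]$. Finitely many new atoms suffice. We build a
PVAS on encoded states. For each rule and each $p \in \inv \cap \N^K$ that
contains the $K$-part of the head, one transition applies the rule without
touching the stack. For each $a \in K$ and $p \in \N^K$ with $p+a \in \inv$,
one transition replaces $[p+a]$ by $[p]$ and pushes $a$. All inverses are
added.

On encoded states, the reachability relation is an equivalence that contains
the steps. It is preserved by adding atoms outside $K$. It is also preserved by
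adding $a \in K$ if both results are in $\inv$: push $a$, perform the given
run, and pop $a$. So it contains $\sim$. Conversely, a run between empty stacks
consists of forward and backward steps and of blocks. A block pushes some $a$,
performs a run of smaller stack height from $x$ to $y$, and pops $a$. By
induction on the height, $x \sim y$ and hence $x+a \sim y+a$. So the
reachability relation is $\sim$, and (F5) provides a formula for it.

\emph{Computing a completion.} No step from $\inv$ increases the weight, since
otherwise we could fill its source up to the capacity and leave $\inv$. Let $D$
be the set of $x \in \inv$ with $x \sim x'$ for some $x'$ of smaller weight.
For each of the finitely many $\le$-minimal $x \in D$, add one such rule
$x \Leftrightarrow x'$. Let $\eq$ be generated by all pairs $x \sim y$ of equal
weight. The rules and a finite generating set are computable by (F1) and (F5).

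The new rules lower the weight, so they preserve invariance and termination.
The congruence preserves the weight, so it maintains $\inv$. On $\inv$, both
$\eq$ and the new steps are contained in $\sim$. If $x \sim y$, then any normal
forms of $x$ and $y$ are related by $\sim$ and lie outside $D$. So they have
the same weight and are related by $\eq$. We have obtained a completion with
joinability relation $\sim$. Hence two states can be separated if and only if
they are not related by $\sim$.

\emph{Lower bound.} Take a bidirected PVAS. The atoms are its coordinates and
the commands $\cmd(t)$ and $\cmd(g)$, for the transitions $t$ without stack
operation and the stack symbols $g$. The invariant allows at most one command.
The rules are
\begin{align*}
&\cmd(t) \Leftrightarrow u, \quad \cmd(t) \Leftrightarrow v
 &&\text{for each } t=(u,v,\text{nothing}),\\
&\cmd(g)+v \Leftrightarrow u
 &&\text{for each transition } (u,v,\text{push } g).
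\end{align*}
We claim that on states without commands, $\sim$ is the reachability relation.

First, reachable pairs are in $\sim$, by induction on the stack height. A
transition $t$ from $u+z$ to $v+z$ is covered by the common ancestor
$\cmd(t)+z$. A block leads from $u+z$ by a push of $g$ to $v+z$, by a lower run
to $v'+z'$, and by a pop of $g$ to $u'+z'$. By induction $v+z \sim v'+z'$, and
therefore
\[
u+z \sim \cmd(g)+v+z \sim \cmd(g)+v'+z' \sim u'+z' .
\]
For the converse, map the states of $\inv$ to configurations. For $x$ without
commands, send $x$ to $(x,\varepsilon)$, send $\cmd(g)+x$ to $(x,g)$, and send
$\cmd(t)+x$ to $(u+x,\varepsilon)$, where $t=(u,v,\text{nothing})$. Relate two
states if their images are connected by a run. This equivalence contains the
steps and is preserved by adding coordinates. A command can only be added to
two states without commands. This also preserves the relation, because a run
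between empty stacks can be performed with $u$ added or on top of $g$. So the
relation is an $\inv$-congruence and contains $\sim$, which proves the claim.

Finally, apply Lemma~\ref{lem:realize} to $\sim$, with the commands most
significant. Condition (\ref{eq:top}) holds because $\hat x$ contains a command
only if $x$ does. So a completion modulo the identity separates all
non-reachable pairs, whereas no completion separates a reachable pair. Hardness
follows from (F5), and the claim on sizes from Lemma~\ref{lem:cert}. \qed
\end{proof}

\section{Discussion and Related Work}
\label{sec:discussion}

Gall and Fr\"uhwirth \cite{gf18} name two sources of difficulty for their
criterion: infinite sets of minimal extensions, and infinite equivalence
classes of rule states. Neither is needed for Theorem~\ref{thm:undec}. The
invariant is closed under sub-multi-sets, so every set of minimal extensions is
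empty or consists of the empty state, and the equivalence may be the identity.
Each terminating candidate can even be tested for confluence by
Lemma~\ref{lem:test}, whether or not its congruence is compatible. What cannot
be decided is whether a suitable candidate exists. No further restriction of
the equivalence relations helps as long as the identity remains allowed.

The completion method of Abdennadher and Fr\"uhwirth \cite{af98} adds rules
that follow from the logical reading of the program. This reading ignores the
invariant, which is why we use separation and conservativity instead. Our lower
bounds for separation survive if their requirement is imposed as well. Choose a
command $a$, and add rules from the head $a+a$ to the empty state and to every
single atom. These rules never apply in $\inv$, but they make every rule and
every equation a logical consequence of the program.

Invariant-based confluence is due to Duck, Stuckey and Sulzmann \cite{dss07}
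and was revised by Raiser \cite{raiser10}. Christiansen and Kirkeby
\cite{ck17,ck18} introduced confluence modulo equivalence for CHR and verify it
at a meta-level. In these works the program, the invariant and, where present,
the equivalence are given. For string rewriting, Otto \cite{otto87} showed that
confluence on a given congruence class is undecidable. Strings, however, have
undecidable word problems to begin with, whereas unrestricted commutative
rewriting has a decidable word problem and a terminating completion procedure
\cite{bl81,mm82}.

Technically, the closest work is that of Ganardi, Majumdar, Pavlogiannis,
Sch\"utze and Zetzsche \cite{gmpsz22}. They saturate a congruence, bound the
resulting chain by a length function theorem, and use Presburger formulas as
certificates of non-reachability. The upper bound of Theorem~\ref{thm:ack} and
Lemma~\ref{lem:cert} follow this pattern. Decidability and hardness in
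Theorem~\ref{thm:cap} are transferred from their results; what we add there are
the two reductions and the construction of the completion. The proof of
Lemma~\ref{lem:approx} uses the familiar distinction between small and large
counters of a Petri net \cite{rackoff78}.

\section{Conclusion and Future Work}

Confluence testing modulo equivalence w.r.t.\ an invariant cannot be extended
to an algorithm that finds a separating or conservative completion whenever one
exists and reports failure otherwise. This holds for propositional one-step
programs, one fixed exclusion invariant and compatible equivalences
(Theorem~\ref{thm:undec}). For propositional programs, separation becomes
decidable if only the congruence is sought and the invariant is a counting
invariant (Theorem~\ref{thm:ack}), or if the invariant is a single capacity
bound (Theorem~\ref{thm:cap}). The first problem is Ackermann-complete and the
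second is Tower-hard.

Two cases are not settled here. One is the decidability of separation when the
invariant is a conjunction of several capacity bounds. The other is the exact
complexity of equational completion under a single capacity bound, for which
Theorem~\ref{thm:ack} gives only an upper bound.

\appendix
\section{Proofs}

\subsection{Proof of the Approximation Lemma}
\label{app:approx}

We prove Lemma~\ref{lem:approx} by cutting each computation into at most
$|A|+1$ phases. Within a phase, convertibility is described by a congruence.

\begin{proof}
Let $n \ge 1$ bound the thresholds in $\inv$ and the multiplicities in all
heads and bodies. Call two states \emph{alike} if they agree after all
multiplicities are cut off at $n$. Alike states stay alike when the same state
is added to both, and $\inv$ does not distinguish them. For $S \subseteq A$ let
\begin{align*}
\inv_S &= \{x \mid x+z \in \inv \text{ for all } z \in \N^S\},\\
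B_S &= \{x \in \inv_S \mid x(a)<2n \text{ for all } a \notin S\}.
\end{align*}
The set $\inv_S \subseteq \inv$ does not distinguish alike states. It is closed
under steps, because $x \mapsto y$ implies $x+z \mapsto y+z$ and $\inv$ is an
invariant. Both $\inv_S$ and $B_S$ are closed under adding elements of $\N^S$.
Let $R_S$ be the equivalence relation on $B_S$ generated by the steps with both
ends in $B_S$. Let $R$ be the $(|A|+1)$-fold composition of $\bigcup_S R_S$.
Property~2 holds by construction.

For property~1, let $x_0 \mapsto x_1 \mapsto \dots \mapsto x_k$ with
$x_0 \in \inv=\inv_\emptyset$. Let $S_i$ be the set of atoms that have
multiplicity at least $n$ in one of $x_0,\dots,x_i$. If $x \in \inv_S$ and
$x(a) \ge n$, then $x \in \inv_{S \cup \{a\}}$, since further copies of $a$
produce alike states. By induction, $x_i \in \inv_{S_i}$ for all $i$. Outside
$S_i$, the multiplicities of $x_i$ are below $n$, and those of $x_{i+1}$ are
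below $2n$. So $x_i \in B_{S_i}$, and the step from $x_i$ belongs to
$R_{S_i}$. In particular, $\bigcup_S R_S$ is reflexive on $\inv$. The
increasing sequence of the $S_i$ takes at most $|A|+1$ values, and each $R_S$
is transitive. Hence $x_0 \mathrel R x_k$.

It remains to define $R_S$ by a formula. Call a step inside $B_S$ \emph{small}
if all multiplicities of its source are at most $2n$. Given any step inside
$B_S$, let $z \in \N^S$ be the excess of its source over $2n$, and subtract $z$
from both ends. The rule still applies. Each atom of $z$ keeps multiplicity at
least $n$ at both ends, so the new ends are alike to the old ones and lie in
$B_S$. Thus the steps inside $B_S$ are exactly the small steps with an element
of $\N^S$ added.

Now encode each state of $B_S$ by replacing its part outside $S$ by one new
atom. At most $(2n)^{|A|}$ new atoms are needed. The encoded small steps form a
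finite set of equations, and $R_S$ is the congruence they generate, restricted
to the encodings of states of $B_S$. Membership in $\inv_S$ can be checked
using only contexts $z$ with multiplicities at most $n$. So the equations and a
formula for $B_S$ can be computed in elementary time. By (F2) we obtain
formulas with the claimed bounds for each $R_S$, and hence for $R$. \qed
\end{proof}

\end{document}
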